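\documentclass[12pt, journal, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\begin{document}

\title{A simpler analysis of non-adaptive group testing with consecutive positives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group testing with consecutive positives, $n$ items are arranged on a line and the positive ones form an interval. A test reveals whether a chosen subset contains a positive. We consider noiseless tests that are all chosen in advance, and a known integer $1 \leq d \leq n$. Bui, Cheraghchi, Nguyen, and Nguyen gave deterministic and strongly explicit designs with decoding time $O(\log_2(n/d) + d)$. These use $2\ceil{\log_2(n/d)} + 2d$ tests for at most $d$ positives, and $\ceil{\log_2(n/d)} + d + 3$ or $2\ceil{\log_2(n/d)} + d$ tests for exactly $d$ positives.

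We prove both of their theorems directly, in one paragraph each. Earlier proofs have to separate two superimposed codewords, by means of a Gray code or an analysis of carries in binary addition. In our designs codewords are never superimposed, and the outcomes simply spell out the positions of the positives. For at most $d$ positives we obtain the same bounds, and the design also recovers any subset of $d+1$ consecutive items. For exactly $d$ consecutive positives we need only $\ceil{\log_2(n/d)} + d - 1$ tests.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Group testing}

Group testing, which goes back to Dorfman~\cite{dorfman}, asks for the positive members of a population of $n$ items. The only available operation is to pool some items and learn whether the pool contains a positive. A design is \textit{non-adaptive} if its pools are fixed before any outcome is seen. It is then described by a binary $t \times n$ \textit{measurement matrix}, whose rows are the indicator vectors of the $t$ pools. Carrying out the tests is called \textit{encoding}, and computing the positives from the outcomes is called \textit{decoding}.

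Besides a small number of tests and a fast decoder, one would like a matrix that is easy to produce. It is \textit{deterministic} if no randomness enters its construction, and \textit{strongly explicit} if any given column can be computed in time and space polynomial in $t$ and $\log n$.

\subsection{Group testing with consecutive positives}

Colbourn~\cite{colbourn} introduced the model in which the items are ordered and the positives form an interval of at most $d$ items. For $d \geq 2$, he gave a non-adaptive design with $\ceil{\log_2 \ceil{n/(d-1)}} + 2d + 1$ tests. It cuts the line into short blocks and labels them with a Gray code. M\"uller and Jimbo~\cite{muller} improved this strategy through a recursive construction of matrices in which all columns and all unions of two adjacent columns are distinct. Lin, Ward, and Skiena~\cite{lin} obtained a design with about $\log_2(1.27n/d) + \frac{1}{2}\log_2\log_2(1.5n/d) + d$ tests. Later work treats several blocks of positives~\cite{blocks}, semiquantitative tests~\cite{li}, and balanced pools with error detection~\cite{he}.

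The work closest to ours is that of Bui, Cheraghchi, Nguyen, and Nguyen~\cite{bui}. They analyzed the running time of Colbourn's decoder and proved two theorems of their own. The first~\cite[Theorem 2]{bui} handles at most $d$ consecutive positives with the ordinary binary code in place of the Gray code. The second~\cite[Theorem 3]{bui} saves about $d$ tests when there are exactly $d$ positives.

\subsection{Contributions}

We give short, self-contained proofs of these two theorems. The first is recovered in Theorem~\ref{thr:atmost} under a weaker hypothesis: the positives must lie within $d+1$ consecutive items, but there may be gaps between them. The second is recovered in Theorem~\ref{thr:exact} by a single design, which uses fewer tests than either design of~\cite{bui} for that setting. Table~\ref{tbl:comparison} lists the bounds.

Our aim is simplicity, and we do not claim the smallest known number of tests. In particular, for at most $d$ positives, the designs of~\cite{colbourn,lin} use fewer tests than both~\cite{bui} and Theorem~\ref{thr:atmost} when $n/d$ is large.

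\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|l|}
\hline
Scheme & No.\ of positives & No.\ of tests & Superimposed codewords \\ \hline
Colbourn~\cite{colbourn}, $d \geq 2$ & $\leq d$ & $\ceil{\log_2\ceil{\frac{n}{d-1}}} + 2d + 1$ & Separated by a Gray code and 3 more tests \\ \hline
Bui et al.~\cite[Theorem 2]{bui} & $\leq d$ & $2s + 2d$ & Separated by analyzing carries \\ \hline
\textbf{Theorem~\ref{thr:atmost}} & $\leq d$ & $2s + 2d$ & \textbf{Do not occur} \\ \hline
Bui et al.~\cite[Theorem 3]{bui} & $= d$ & $s + d + 3$ & Separated by a Gray code and 3 more tests \\ \hline
Bui et al.~\cite[Theorem 3]{bui} & $= d$ & $2s + d$ & Separated by analyzing carries \\ \hline
\textbf{Theorem~\ref{thr:exact}} & $= d$ & $s + d - 1$ & \textbf{Do not occur} \\ \hline
\end{tabular}
\caption{Designs for consecutive positives, with $s = \ceil{\log_2(n/d)}$. All are deterministic and strongly explicit, and are decoded in time linear in the number of tests.}
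\label{tbl:comparison}
\end{table}

\subsection{General idea of the algorithms}

Cut the line into blocks of $d$ items. If just one block contains positives, its index can be read off digit by digit: the $i$th test pools the blocks whose index has $i$th binary digit $1$. The only obstacle is that the positives may straddle two adjacent blocks. The outcome is then the bitwise OR of two codewords.

The designs of~\cite{colbourn,bui} let this happen and then undo it. Colbourn uses the fact that the OR of two adjacent Gray codewords is one of the two. Inverting the Gray code yields one block, and three further tests determine whether there is another and on which side it lies. Bui et al.\ append to each binary codeword its complement. By following the carries in the addition of $1$, they prove that the resulting unions are distinct~\cite[Lemma 2]{bui}, and they build a separate decoder for zero, one, or two adjacent positive blocks~\cite[Lemma 1]{bui}. For exactly $d$ positives they add a third lemma, together with a case distinction on the number and parity of the positive blocks. The designs of~\cite{muller,he} likewise rest on controlling the unions of adjacent codewords.

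We prevent the superposition instead. For at most $d$ positives, we search the even blocks and the odd blocks with separate tests, so that each search has at most one block to find. For exactly $d$ positives, we search only the first items of the blocks, exactly one of which is positive. None of the auxiliary results above is then needed.

The ingredients are not new. The blocks and the tests on residue classes come from Colbourn~\cite{colbourn}. We use them in the form given in~\cite{bui}, where it was also observed that half of the residue classes suffice for exactly $d$ positives. Reading an index from binary digits after isolating it is a standard technique; see, e.g.,~\cite{cheraghchi}. Treating even and odd blocks separately is the familiar idea of interleaving from burst error correction. Our contribution is to combine these so that the step on adjacent codewords disappears.

\section{Preliminaries}
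\label{sec:pre}

\subsection{Super items}

Throughout, $n$ and $d$ are integers with $1 \leq d \leq n$. The items are numbered from zero and form the set $N = \{0, 1, \ldots, n-1\}$. Every item is uniquely written as
\[
j = qd + r, \qquad 0 \leq r < d.
\]
Following~\cite{bui}, we call the block of items with quotient $q$ the \textit{super item} $q$. We call $r$ the \textit{offset} of $j$. The last super item may be incomplete.

\subsection{Notations}

Put $s = \ceil{\log_2(n/d)}$, and let $q[i]$ be the binary digit of $q$ of weight $2^i$. The quotient of an item satisfies $q < n/d \leq 2^s$, and hence $q = \sum_{0 \leq i < s} 2^i q[i]$.

\subsection{Problem definition}

Let $P \subseteq N$ be the unknown set of positives. A test is a set $T \subseteq N$. Its outcome is $y(T) = 1$ if $T \cap P \neq \emptyset$, and $y(T) = 0$ otherwise. We must specify a list of tests, depending only on $n$ and $d$, and compute $P$ from their outcomes. As in the analysis of~\cite{bui}, an arithmetic operation on item indices takes unit time.

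\section{Algorithm for group testing with at most $d$ consecutive positives}
\label{sec:atmost}

Any two of at most $d$ consecutive items differ by less than $d$. The following statement therefore contains~\cite[Theorem 2]{bui}.

\begin{theorem}
\label{thr:atmost}
Let $1 \leq d \leq n$. There is a deterministic and strongly explicit measurement matrix with $2\ceil{\log_2(n/d)} + 2d$ rows that identifies, in time $O(\log_2(n/d) + d)$, every set of positives in which any two items differ by at most $d$. This includes every set of at most $d$ consecutive positives, and the empty set.
\end{theorem}

\subsection{Encoding procedure}

For each parity $e \in \{0, 1\}$, take one test per digit and one test per offset:
\begin{align}
A_{e,i} &= \{ j \in N : q = \lfloor j/d \rfloor \text{ has parity } e \text{ and } q[i] = 1 \}, && 0 \leq i < s, \label{eqn:A} \\
B_{e,r} &= \{ j \in N : q = \lfloor j/d \rfloor \text{ has parity } e \text{ and } j = qd + r \}, && 0 \leq r < d. \label{eqn:B}
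\end{align}
These are $2s + 2d$ tests. The column of item $j$ is written down from its quotient and offset in time $O(s + d)$, so the matrix is deterministic and strongly explicit.

\subsection{Decoding procedure}

Algorithm~\ref{alg:atmost} reads the super item from the tests~\eqref{eqn:A} and the offsets from the tests~\eqref{eqn:B}.

\begin{algorithm}[ht]
\caption{Decoding at most $d$ consecutive positives.}
\label{alg:atmost}
\begin{algorithmic}[1]
\State For $e \in \{0,1\}$, compute $u_e = \sum_{0 \leq i < s} 2^i \, y(A_{e,i})$.
\State Return $\{ u_e d + r : y(B_{e,r}) = 1 \}$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and the decoding complexity}

\begin{proof}[Proof of Theorem~\ref{thr:atmost}]
Fix $e \in \{0,1\}$. The tests $A_{e,i}$ and $B_{e,r}$ involve only super items of parity $e$. Two distinct such super items have at least $d$ items between them, so at most one of them contains a positive. If none does, every $B_{e,r}$ is negative and nothing is returned for $e$. Otherwise, let $q$ be the one that does. Then $y(A_{e,i}) = q[i]$ for all $i$, so $u_e = q$. Moreover, $y(B_{e,r}) = 1$ if and only if $qd + r \in P$. Thus, for each $e$, the algorithm returns exactly the positives in super items of parity $e$. It spends constant time per outcome, hence $O(s + d)$ time in total.
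\end{proof}

\subsection{Example for Algorithm~\ref{alg:atmost}}

Let $n = 24$ and $d = 3$, so that $s = 3$, and let $P = \{11, 12, 13\}$. We list outcomes in increasing order of $i$ and $r$. For $e = 0$, the tests~\eqref{eqn:A} give $(0,0,1)$ and the tests~\eqref{eqn:B} give $(1,1,0)$. Hence $u_0 = 4$, and items $12$ and $13$ are returned. For $e = 1$, the outcomes are $(1,1,0)$ and $(0,0,1)$. Hence $u_1 = 3$, and item $11$ is returned.

\section{Algorithm for group testing with exactly $d$ consecutive positives}
\label{sec:exact}

Since $s + d - 1$ is smaller than both $s + d + 3$ and $2s + d$, the following statement contains both parts of~\cite[Theorem 3]{bui}.

\begin{theorem}
\label{thr:exact}
Let $1 \leq d \leq n$. There is a deterministic and strongly explicit measurement matrix with $\ceil{\log_2(n/d)} + d - 1$ rows that identifies every set of exactly $d$ consecutive positives in time $O(\log_2(n/d) + d)$. It can be based on either the binary code or the Gray code.
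\end{theorem}

\subsection{Encoding procedure}

Take the $d - 1$ tests $B_{1,1}, \ldots, B_{1,d-1}$ from~\eqref{eqn:B}, together with the $s$ tests
\begin{equation}
\label{eqn:C}
C_i = \{ qd \in N : q[i] = 1 \}, \qquad 0 \leq i < s,
\end{equation}
which involve only items of offset $0$. As before, any column can be written down deterministically in time $O(s + d)$.

\subsection{Decoding procedure}

Algorithm~\ref{alg:exact} finds the positive of offset $0$, and then uses one outcome for each remaining offset.

\begin{algorithm}[ht]
\caption{Decoding exactly $d$ consecutive positives.}
\label{alg:exact}
\begin{algorithmic}[1]
\State Compute $v_0 = \sum_{0 \leq i < s} 2^i \, y(C_i)$.
\State For $1 \leq r < d$, let $v_r$ be whichever of $v_0 - 1$ and $v_0$ has parity $y(B_{1,r})$.
\State Return $\{ v_r d + r : 0 \leq r < d \}$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and the decoding complexity}

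\begin{proof}[Proof of Theorem~\ref{thr:exact}]
Being an interval of $d$ items, $P$ contains exactly one item of each offset $r$, say $q_r d + r$. Hence $y(C_i) = q_0[i]$ for all $i$, so $v_0 = q_0$. Likewise, for $1 \leq r < d$, the outcome $y(B_{1,r})$ is the parity of $q_r$. The positives $q_r d + r$ and $q_0 d$ differ by less than $d$, so $q_r \in \{q_0 - 1, q_0\}$. These two candidates have different parities, and therefore $v_r = q_r$. The algorithm thus returns $P$, and it takes $O(s + d)$ time.
\end{proof}

The proof uses no relation between the codewords of adjacent super items. For the Gray code version, replace $q[i]$ in~\eqref{eqn:C} by $q[i] \oplus q[i+1]$, where $\oplus$ is addition modulo $2$. In Step 1, start from $q_0[s] = 0$ and recover $q_0[i] = y(C_i) \oplus q_0[i+1]$ for $i = s-1, \ldots, 0$. This takes $O(s)$ time, and nothing else changes.

\subsection{Example for Algorithm~\ref{alg:exact}}

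Take again $n = 24$, $d = 3$, and $P = \{11, 12, 13\}$. The tests~\eqref{eqn:C} give $(0,0,1)$, so $v_0 = 4$. Next, $y(B_{1,1}) = 0$ gives $v_1 = 4$, and $y(B_{1,2}) = 1$ gives $v_2 = 3$. The returned items are $12$, $13$, and $11$.

\section{Conclusion}
\label{sec:cls}

We have reproved the two theorems of~\cite{bui} on noiseless non-adaptive testing for consecutive positives, the first under a weaker hypothesis and the second with fewer tests. In both designs each binary search involves at most one positive super item, so its outcomes are the digits of the index being sought. This removes the need to analyze unions of adjacent codewords.

\end{document}
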